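# Limits to the estimation of the second order parameter of a joint tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias correction for the coefficient of tail dependence $\eta<1$ requires the second order parameter $\tau$. Suppose that $k$ marginal exceedances produce $m$ joint exceedances, and that the second order term has relative size $q_1$. The available estimator of $\tau$ is consistent if $mq_1^2\to\infty$, and we determine how far this can be improved. We consider joint tails with a smooth positive leading density and a possibly singular second order term with controlled marginal densities. We show that no estimator based on the $k$ largest ranks of each component is locally more accurate than order $(1+\mathcal I)^{-1/2}$, where $\mathcal I=\min(m|q_1|,km^2q_1^4)$, and that consistency requires $\mathcal I\to\infty$. When the second order term contains a common shock, a new estimator is consistent under exactly this condition. For this model, under a third order condition with known exponent, we obtain the minimax rate up to a logarithmic factor. For large $\tau$ it is slower, by a power of the sample size, than the rate with known margins.

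*Keywords:* coefficient of tail dependence, common shock, minimax rate, ranks, second order parameter.

*Running title:* Second order parameter of a joint tail

## 1 Introduction

Much of the statistical theory for asymptotically independent extremes rests on the model of Ledford & Tawn (1996). Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a vector $(X,Y)$ with continuous margins $F_X$ and $F_Y$. Put $U=1-F_X(X)$ and $V=1-F_Y(Y)$, and let $P$ be the law of $(U,V)$. The model takes $q(t):=P(U<t,V<t)$ to be regularly varying at zero with index $1/\eta$. Inference on $\eta$ usually relies on the second order condition of Draisma *et al.* (2004),
$$
\lim_{t\downarrow0}\frac1{q_1(t)}\left(\frac{P(U<tx,V<ty)}{q(t)}-c(x,y)\right)=c_1(x,y). \tag{1}
$$
Here the convergence is locally uniform, $q_1(t)\to0$, $c_1$ is continuous and $c_1(x,x)=x^{1/\eta}(x^\tau-1)/\tau$. We assume throughout that $\eta<1$ and $\tau>0$.

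Goegebeur & Guillou (2013) constructed asymptotically unbiased rank estimators of $\eta$ whose weights depend on $\tau$. They also proposed an estimator of $\tau$, built from the $O(k)$ largest ranks of each component. Their Proposition 3 shows that it is consistent when
$$
\sqrt{nq(k/n)}\,|q_1(k/n)|\to\infty, \tag{2}
$$
and they left the further study of $\tau$ open. Condition (2) says that the bias of the joint exceedance counts dominates their noise. Its analogue is imposed for univariate tails (Fraga Alves *et al.*, 2003) and for the stable tail dependence function (Fougères *et al.*, 2015). We know of no lower bound for $\tau$ in the bivariate problem, and of no estimator that works without (2).

A second theme of this literature is that, for $\eta<1$, replacing the margins by ranks does not change the limit distributions of the usual estimators. See Draisma *et al.* (2004), Goegebeur & Guillou (2013), Lalancette *et al.* (2021) and Israelsson *et al.* (2021). One might therefore expect that unknown margins cost nothing.

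In this paper we show that (2) is not the true limit, and that the true limit depends on whether the margins are known. In Section 2 we bound the accuracy of every estimator based on the largest ranks, for every $P$ satisfying a regularity condition. In particular, consistency requires
$$
k^{1/4}\sqrt{nq(k/n)}\,|q_1(k/n)|\to\infty\quad\text{and}\quad nq(k/n)\,|q_1(k/n)|\to\infty. \tag{3}
$$
In Section 3 we show that (3) is sufficient when the second order term contains a common shock. For that model, with a known third order exponent, we also find the minimax exponents with known and with unknown margins. Examples are discussed in Section 4, and all proofs are given in the appendix.

Several ingredients have precedents. Lower bounds obtained by changing an exponent below a threshold go back to Hall & Welsh (1984). Arias-Castro *et al.* (2020) count small rank differences to detect sparse dependence, and the simpler of our two estimators uses the same device. The expansion in Lemma 3 is of the kind used for directed polymers by Alberts *et al.* (2014); see Pinsky (2006) for a related second moment calculation for permutations. Such a calculation limits detection only. To turn it into a bound for estimation we use a theorem of Liskevich & Perelmuter (1995) on Markov semigroups.

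## 2 A lower bound for estimators of $\tau$

Write $\alpha=1/\eta>1$ and $\kappa=\alpha+\tau$. We use the following version of (1) at the level of measures.

**Condition $\mathcal R$:** *There are $t_0\in(0,1)$, $M<\infty$ and a signed measure $\mu$ such that $P=\lambda(u,v)\,du\,dv+\mu$ on $(0,t_0]^2$, where*

*(i) $\lambda$ is positive, continuously differentiable and homogeneous of order $\alpha-2$ on $[0,\infty)^2\setminus\{0\}$;*

*(ii) $\mu\ge-M(u+v)^{\kappa-2}du\,dv$ and, for every $s\le t_0$, both marginals of the restriction of $|\mu|$ to $(0,s]^2$ have densities bounded by $Ms^{\kappa-1}$;*

*(iii) $s^{-\kappa}\mu((0,sx]\times(0,sy])\to d(x,y)$ as $s\downarrow0$ for all $x,y\ge0$, with $d(1,1)\ne0$.*

This condition implies (1), with $q(t)\asymp t^\alpha$ and $|q_1(t)|\asymp t^\tau$ (Lemma 1). The measure $\mu$ need not have a density. It may, for instance, charge rays or a Cantor set of directions.

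Let $k\to\infty$ with $t:=k/n\to0$, and define
$$
m=nt^\alpha,\qquad N=nt^\kappa,\qquad \Delta=\sqrt k\,N^2/m,\qquad \mathcal I=\min(N,\Delta^2).
$$
Then (2) means that $N^2/m\to\infty$, and (3) means that $\mathcal I\to\infty$.

Let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$, counted from the largest observation. The *tail ranks* are
$$
\mathcal T_k=\big(\min(R_i,k+1),\,\min(S_i,k+1)\big)_{i\le n}.
$$
The estimator of Goegebeur & Guillou (2013) is a function of $\mathcal T_{k'}$, with $k'$ a fixed multiple of $k$.

We compare $P$ with a law whose second order term is tilted by a power. After decreasing $t_0$ we may assume that $\mu\ge-\frac14\lambda\,du\,dv$ on $(0,t_0]^2$. We may also assume that, for some interval $I\subset(t_0,1]$, $P$ dominates a positive multiple of Lebesgue measure on $(0,t_0]\times I$, $I\times(0,t_0]$ and $I^2$. For small $t_0$ the choice $I=(t_0,2t_0]$ works.

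Let $\omega$ be the uniform law on $I$ and let $w(v)=\min(1,v/t)$. Let $\nu$ be the restriction of $(1-w(v)^\epsilon)\mu$ to $(0,3t]^2$, with marginals $\nu_1,\nu_2$ and total mass $\bar\nu$. Put
$$
P_\epsilon=P-\nu+\nu_1\otimes\omega+\omega\otimes\nu_2-\bar\nu\,\omega\otimes\omega. \tag{4}
$$
Thus $\mu$ becomes $(v/t)^\epsilon\mu$ on the whole square $(0,t]^2$, and the last three terms restore the uniform margins. For small $\epsilon$, the second order parameter of $P_\epsilon$ is $\tau+\epsilon$.

**Theorem 1** *Assume Condition $\mathcal R$, and let $k\to\infty$ and $k/n\to0$.*

*(a) There is a constant $a>0$, depending only on $P$, such that with $\epsilon_n=a(1+\mathcal I)^{-1/2}$ every estimator $\tilde\tau$ based on $\mathcal T_k$ satisfies*
$$
\liminf_{n\to\infty}\ \max_{\epsilon\in\{0,\epsilon_n\}}P_\epsilon^n\big(|\tilde\tau-(\tau+\epsilon)|\ge\epsilon_n/2\big)\ge\tfrac14 .
$$

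*(b) Let $P'$ be a fixed law satisfying Condition $\mathcal R$ with the same $\lambda$ and with $\tau'>\tau$. If $\mathcal I$, computed for $P$, does not tend to infinity, then no estimator based on $\mathcal T_k$ is consistent under both $P$ and $P'$.*

Informally, the second order term accounts for $N$ observations. A rank locates an observation only to within $\sqrt k$ positions, and a strip of that width contains $m/\sqrt k$ other observations. Hence $\Delta$ is the squared signal-to-noise ratio in such a strip. The bound involves $\Delta^2$ because the second order term can itself be used to align the two margins, after which a narrower strip suffices.

If the second order term has a density of the natural size, then (2) cannot be weakened at all.

**Proposition 1** *Let $P$ and $P'$ be as in Theorem 1(b), and suppose that $\mu$ and $\mu'$ have densities that are $O((u+v)^{\kappa-2})$. If (2) fails for $P$, then no estimator based on $\mathcal T_k$ is consistent under both laws.*

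## 3 Estimation in the presence of a common shock

### 3.1 A rank estimator

We now let part of the second order term lie on the diagonal.

**Condition $\mathcal S$:** *Condition $\mathcal R$ holds. There are $t_1$, $M_1$ and $\beta\in(0,\tau]$ such that, on $(0,t_1]^2$, $P$ is the sum of a measure with density $f$ and a measure $g(u)\,du$ on the diagonal, where*

*(i) $f(u,v)\le M_1u^{\alpha-2}$ and $|f(u,v)-f(u,v')|\le M_1u^{\alpha-3}|v-v'|$ for $v,v'\in[u/2,2u]$;*

*(ii) $|q(u)/(C_qu^\alpha)-1|\le M_1u^\beta$ and $|g(u)/(C_gu^{\kappa-1})-1|\le M_1u^\beta$ for some $C_q,C_g\in[1/M_1,M_1]$.*

Split the sample into parts 0, 1 and 2, each of size $n'=\lfloor n/3\rfloor$. For $i$ in part 1 or 2, let $A_i$ be the number of $l$ in part 0 with $X_l\ge X_i$. Define $B_i$ in the same way from the second component.

Put $k_0=\lfloor k/20\rfloor$. Cut $[k_0,2k_0)$ and $[2k_0,4k_0)$ into blocks $J$, each consisting of between $\ell$ and $2\ell$ consecutive integers. For $r=1,2$ set
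$$
W_r(J,\delta,L)=\#\{i\text{ in part }r:\ A_i\in J,\ |B_i-A_i-\delta|\le L\}.
$$
We locate the diagonal in block $J$ by an integer $\hat\delta_J$ that maximizes $W_1(J,\delta,L)$ over $|\delta|\le\sqrt k\log k$. We then count the observations near this position and subtract the count in an adjacent strip. For $j\in\{k_0,2k_0\}$ put
$$
T_1(j)=\sum_{J\subset[j,2j)}\big\{W_2(J,\hat\delta_J,2L)-W_2(J,\hat\delta_J+5L,2L)\big\},
$$
$$
T_0(j)=\#\{i\text{ in part }2:\ A_i<j,\ B_i<j\}.
$$
The estimator is
$$
\hat\tau=\log_2\frac{T_1(2k_0)}{T_1(k_0)}-\log_2\frac{T_0(2k_0)}{T_0(k_0)},
$$
set to zero when undefined. We write $\hat\tau_0$ for the simpler version with $\ell=k_0$ and all $\hat\delta_J=0$. With the choices of $L$ below, both can be computed from $\mathcal T_k$ with probability tending to one.

**Theorem 2** *Assume Condition $\mathcal S$, and let $k\to\infty$ and $k/n\to0$.*

*(a) Suppose that $\mathcal I\to\infty$. Choose integers $L\le k^{2/3}$ with $L/\sqrt k\to\infty$ and $L/\sqrt k=o(\Delta)$. Then $\hat\tau_0\to\tau$ in probability.*

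*(b) Suppose that $\mathcal I/\log^3k\to\infty$. There are constants $C_0$ and $C_1$ such that, if $\ell$ is within a factor 2 of $C_1k(\log k)^3/\mathcal I$ and $L=\lceil C_0\sqrt{\ell\log k}\,\rceil$, then*
$$
\hat\tau-\tau=O_{\mathbb P}\big(t^\beta+\mathcal I^{-1/2}\log k\big).
$$
*The constants and the bound are uniform for fixed $(\beta,t_1,M_1)$ and $(\alpha,\tau)$ in a compact set.*

Theorems 1(b) and 2(a) show that (3) is the exact condition for consistency under Condition $\mathcal S$. Note that (3) holds when $\sqrt m\,q_1(k/n)$ has a finite non-zero limit. In this model, therefore, $\tau$ can be estimated at the very threshold that is used for the bias-corrected estimator of $\eta$, a case excluded by (2).

### 3.2 Optimal rates of convergence

We now remove the restriction to tail ranks. Fix $\beta>0$ and a compact rectangle $\Theta\subset(1,\infty)\times[\beta,\infty)$ with non-empty interior. Then fix $t_1$ sufficiently small and $M_1$ sufficiently large. Let $\mathcal F$ consist of all bivariate distributions with continuous margins that satisfy Condition $\mathcal S$ with these constants and with $(\alpha,\tau)\in\Theta$. Define
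$$
e_0=\frac{\beta}{\alpha+\tau+2\beta},\qquad e_1=\min\left\{e_0,\ \frac{3\beta}{2\alpha+4\tau+2\beta+1}\right\}.
$$

**Theorem 3** *(a) There is a rank estimator, depending only on $(\beta,\Theta,t_1,M_1)$, whose error is $O_{\mathbb P}(n^{-e_1}\log n)$ uniformly over $\mathcal F$.*

*(b) For every interior point $(\alpha,\tau)$ of $\Theta$ there is $a>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_F\ \mathbb P_F\big(|\tilde\tau-\tau(F)|\ge an^{-e_1}\big)\ge\tfrac14 .
$$
*The infimum is over all measurable functions of the full sample. The supremum is over $F\in\mathcal F$ with $\alpha(F)=\alpha$ and $|\tau(F)-\tau|\le n^{-e_1}$.*

*(c) If the margins are known, (a) and (b) hold with $e_0$ in place of $e_1$, and the estimator in (a), which now uses the margins, needs no logarithmic factor.*

**Corollary 1** *Over $\mathcal F$, unknown margins cost a power of $n$ at an interior point of $\Theta$ if and only if $\tau>1/\eta-1+4\beta$.*

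## 4 Some examples

• **The Farlie Gumbel Morgenstern, Frank and Ali-Mikhail-Haq distributions**

These are the examples with $\tau>0$ in Goegebeur & Guillou (2013); we exclude the independence copula. The density of $(U,V)$ is analytic at the origin. Its lowest Taylor term is a positive constant or $2(u+v)$. Taking this term as $\lambda$ and the remainder as $\mu$ gives Condition $\mathcal R$. Proposition 1 applies, so (2) is sharp for these distributions.

• **A factor model**

Let $X=\max(X',Z)$ and $Y=\max(Y',Z)$, where $X'$, $Y'$ and $Z$ are independent. Take $X'$ and $Y'$ unit Fréchet, and $\mathbb P(Z\le z)=\exp(-z^{-\kappa})$ with $\kappa=2+\tau$. Then
$$
P(U<u,V<v)=uv+(1-u)(1-v)\,h(\min(u,v)),
$$
where $h(u)=\exp(y^\kappa)-1$ and $y$ solves $y+y^\kappa=-\log(1-u)$. Hence $g(u)=(1-u)^2h'(u)$ and $f(u,v)=1+h(x)-(1-x)h'(x)$ with $x=\min(u,v)$.

Since $h'(u)=\kappa u^{\kappa-1}(1+O(u))$ and $h''(u)=O(u^{\kappa-2})$, Condition $\mathcal S$ holds with $\eta=1/2$ and $\beta=\min(1,\tau)$. Here $\tau$ determines the tail index of the common factor. For $\tau=2$, condition (2) asks for $k\gg n^{5/6}$, whereas the exact condition is $k\gg n^{10/13}$. The exponents $e_0$ and $e_1$ differ when $\tau>5$.

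## 5 Conclusion

Under Condition $\mathcal R$, the requirement (2) can be relaxed by at most a factor $k^{1/4}$, and a common shock achieves the full relaxation (3). In the common shock model, unknown margins can change the minimax exponent for $\tau$ even though $\eta<1$. A logarithmic gap remains between parts (a) and (b) of Theorem 3. Adaptation to $\beta$ and the finite sample behavior of $\hat\tau$ have not been studied here.

## Appendix

Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line. We write $\|\cdot\|$ for the total variation norm and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2(P,Q)\le\|P-Q\|\le2H(P,Q)$, and that $H^2$ and $\|\cdot\|$ are subadditive over products.

Homogeneity gives $\lambda\asymp(u+v)^{\alpha-2}$ and $|\partial_v\lambda|\le C(u+v)^{\alpha-3}$. Since $\alpha>1$,
$$
nt^{2\kappa-1}=kt^{2\kappa-2}\le nt^{\alpha+2\tau}=\Delta/\sqrt k. \tag{5}
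$$

### A.1 Preliminary lemmas

**Lemma 1** *Condition $\mathcal R$ implies (1), with $q(s)\asymp s^\alpha$ and $|q_1(s)|\asymp s^\tau$. For small $t$ and $\epsilon$, $P_\epsilon$ is a probability measure with uniform margins that satisfies Condition $\mathcal R$ with parameter $\tau+\epsilon$. Moreover, $H^2(P,P_\epsilon)\le C\epsilon^2t^\kappa$, and the region $\{v>t\}$ contributes at most $C\epsilon^2t^{2\kappa-1}$ to this integral.*

*Proof.* Let $d_s(x,y)=s^{-\kappa}\mu((0,sx]\times(0,sy])$. By (ii) these functions are locally equi-Lipschitz, so $d_s\to d$ locally uniformly. Let $\Lambda(x,y)=\int_0^x\int_0^y\lambda$. Then $P(U<sx,V<sy)=s^\alpha(\Lambda+s^\tau d_s)(x,y)$. This gives (1) with
$$
c=\frac{\Lambda}{\Lambda(1,1)},\qquad q_1(s)=\frac{\tau d(1,1)}{\Lambda(1,1)}s^\tau,\qquad c_1=\frac1\tau\left(\frac d{d(1,1)}-c\right).
$$

The margins of (4) are uniform. The densities of $\nu_1$ and $\nu_2$ are $O(t^{\kappa-1})$, so $P_\epsilon\ge0$. On $(0,t]^2$ the measure $(v/t)^\epsilon\mu$ satisfies (ii) with exponent $\kappa+\epsilon$. Integration by parts gives (iii), with limit
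$$
t^{-\epsilon}\Big\{y^\epsilon d(x,y)-\epsilon\int_0^yv^{\epsilon-1}d(x,v)\,dv\Big\}.
$$
Since $|d(1,v)|\le Mv$ for $v\le1$, this is non-zero at $(1,1)$ for small $\epsilon$.

We have $|\mu|\le P$ and $1-w^\epsilon\le\epsilon|\log w|$. Hence $(0,3t]^2$ contributes to $H^2$ at most
$$
\int_{(0,3t]^2}(1-w^\epsilon)^2\,d|\mu|\le C\epsilon^2t^{\kappa-1}\int_0^t\log^2(t/v)\,dv=C\epsilon^2t^\kappa .
$$
By this bound, (ii) and the Cauchy–Schwarz inequality, the densities of $\nu_1$ and $\nu_2$ have squared $L^2$ norms at most $C\epsilon^2t^{2\kappa-1}$. Also $\bar\nu^2\le C\epsilon^2t^{2\kappa}$. The last three terms of (4) are carried by sets on which $P$ dominates a multiple of Lebesgue measure, so they contribute at most $C\epsilon^2t^{2\kappa-1}$. ∎

The next three lemmas share the following setting. We assume that
$$
k\le t^{-\gamma}\quad\text{for a fixed }\gamma>0. \tag{6}
$$
Let $b=3t$. If $\mu$ is carried by the diagonal, we also allow $b=t_0$. The *mark* of an observation is $U$ if $U\le b$, and a symbol $*$ otherwise.

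For $v\le3t$, let $p_v$ be the probability measure with density $\lambda(\cdot,v)$ on $(0,b]$ and its remaining mass at $*$. Write $\mu(du,dv)=\mu_v(du)\,dv$ on $(0,b]\times(0,3t]$, and give $\mu_v$ an atom at $*$ that makes its total mass zero. Under $P_\epsilon$, the law of the mark given $V=v$ is $p_v+w(v)^\epsilon\mu_v$. For both choices of $b$, $\mu_v$ is carried by $(0,3t]\cup\{*\}$. By (ii) and the choice of $I$, a suitable version satisfies
$$
p_v(*)\ge c,\qquad\|\mu_v\|\le Ct^{\kappa-1},\qquad\mu_v\ge-Ct^\tau p_v. \tag{7}
$$

Put $K=2k$. Condition on the $(K+1)$th smallest value of $V$ being $z\in[t,3t]$. The smaller values $V_{(1)}<\dots<V_{(K)}$ are then uniform order statistics on $(0,z)$. They have means $v_j=jz/(K+1)$ and variances at most $v_j^2/j$. Their marks, in this order, have joint law
$$
\Pi_\epsilon=\mathbb E\bigotimes_{j\le K}\big(p_{V_{(j)}}+w(V_{(j)})^\epsilon\mu_{V_{(j)}}\big).
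$$
Let $\mu_v^j=\mu_v\mathbf 1\{v_j/2\le v\le2v_j\}$. We compare $\Pi_\epsilon$ with
$$
Q_s=\mathbb E\bigotimes_{j\le K}\big(p_{v_j}+w(v_j)^s\mu^j_{V_{(j)}}\big),\qquad Q=\bigotimes_{j\le K}p_{v_j}.
$$
Put $s_0=\min\{1/8,\tau/(2\gamma)\}$. For $s\ge-s_0$,
$$
w(v_j)^s\le\{(K+1)/j\}^{s_0}\le Ct^{-\tau/2}. \tag{8}
$$
Since $p_v\asymp p_{v_j}$ for $v\in[v_j/2,2v_j]$, (7) and (8) show that $Q_s$ is a probability measure. All bounds below are uniform in $z$.

**Lemma 2** *For $0\le\epsilon\le1$, $\|\Pi_\epsilon-Q_\epsilon\|\le C\epsilon\sqrt\Delta+o(1)$.*

*Proof.* Let $\theta=\min(\alpha-1,1)/2$. Then $\int_0^1(u+v)^{\alpha-2-\theta}du\le C$, and so
$$
\int_0^1(u+v)^{\alpha-3}du\le Cv^{\theta-1},\qquad\int_0^1(u+v)^{\alpha-4}du\le Cv^{\theta-2}.
$$
We first replace the factor $p_v+w(v)^\epsilon\mu_v$ by $p_{v_j}+w(v)^\epsilon\mu_v^j$, where $v=V_{(j)}$.

If $v\in[v_j/2,2v_j]$, the second measure dominates $p_{v_j}/2$. The squared Hellinger distance is then at most
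$$
2\int\frac{(dp_v-dp_{v_j})^2}{dp_{v_j}}\le C(v-v_j)^2v_j^{\theta-2},
$$
where the atom at $*$ is handled by (7) and the Cauchy–Schwarz inequality.

The opposite event has probability at most $4/j$, by Chebyshev's inequality. On it the squared distance is at most $\|p_v-p_{v_j}\|+\|\mu_v\|\le Ct^\theta$.

The expected squared distance for factor $j$ is thus at most $Ct^\theta/j$. The whole replacement costs at most $C(t^\theta\log k)^{1/2}$ in total variation, which tends to zero by (6).

Next we replace $w(V_{(j)})^\epsilon$ by $w(v_j)^\epsilon$. When $\mu^j_{V_{(j)}}\ne0$, these differ by at most $2\epsilon|V_{(j)}/v_j-1|$. The cost is at most $C\epsilon t^{\kappa-1}\sum_{j\le K}j^{-1/2}$, which is at most $C\epsilon\sqrt\Delta$ by (5). ∎

**Lemma 3** *For $s\ge-s_0$, $Q_s$ has a density with respect to $Q$ of the form*
$$
D_s=\sum_{\Gamma\subset\{1,\dots,K\}}\Big(\prod_{j\in\Gamma}w(v_j)^s\Big)D^\Gamma. \tag{9}
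$$
*Here $D^\emptyset=1$, and $D^\Gamma$ depends only on the coordinates in $\Gamma$ and integrates to zero in each of them. Moreover,*
$$
\int D_s^2\,dQ\le\sum_{r\ge0}\frac{(C\Delta)^r}{\sqrt{r!}}\le\sqrt2\,e^{C^2\Delta^2}.
$$

*Proof.* For $\rho\in L^2(0,z)$, let $\Phi_j\rho$ be the density of $\int\mu^j_v\rho(v)\,dv$ with respect to $p_{v_j}$. It exists by (ii), and it has mean zero.

Write $|\mu|(du,dv)=\tilde\mu_u(dv)\,du$. By (ii), $\tilde\mu_u((0,2v_j])\le C(u+v_j)^{\kappa-1}$ for almost every $u\le3t$. The Cauchy–Schwarz inequality therefore gives
$$
\int_0^{3t}\frac{\big(\int_0^{2v_j}|\rho|\,d\tilde\mu_u\big)^2}{\lambda(u,v_j)}\,du\le Ct^{\tau+1}\int_{(0,3t]^2}\rho(v)^2\,d|\mu|\le Ct^{\alpha+2\tau}\|\rho\|_2^2 .
$$
The atom at $*$ contributes at most $Ct^{2\kappa-1}\|\rho\|_2^2$, which is of smaller order. Hence $\Phi_j:L^2(0,z)\to L^2(p_{v_j})$ has squared norm at most $Ct^{\alpha+2\tau}$.

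Expanding the product in $Q_s$ gives (9) with $D^\Gamma=(\bigotimes_{j\in\Gamma}\Phi_j)\rho_\Gamma$, where $\rho_\Gamma$ is the joint density of $(V_{(j)})_{j\in\Gamma}$. The terms of (9) are orthogonal. Norms of Hilbert space operators multiply under tensor products, so
$$
\int(D^\Gamma)^2dQ\le(Ct^{\alpha+2\tau})^{|\Gamma|}\|\rho_\Gamma\|_2^2 .
$$

Let $\Gamma=\{j_1<\dots<j_r\}$, and put $j_0=0$ and $j_{r+1}=K+1$. The $V_{(j)}$ are distributed as the points of a Poisson process of rate $\varrho=K/z\le2n$, conditioned on point $K+1$ being at $z$. Thus $\rho_\Gamma$ is a product of $r+1$ gamma densities with shapes $j_i-j_{i-1}$, divided by the gamma density with shape $K+1$ at $z$. By Stirling's bounds, a gamma density with integer shape $l$ is at most $\varrho/\sqrt l$, and the denominator is at least $\varrho/(e\sqrt K)$. Therefore
$$
\|\rho_\Gamma\|_2^2\le\sup\rho_\Gamma\le e\sqrt K\,(2n)^r\prod_{i=1}^{r+1}(j_i-j_{i-1})^{-1/2}.
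$$

To sum over $\Gamma$, put
$$
G_r(j)=\sum_{0<j_1<\dots<j_r=j}\ \prod_{i\le r}j_i^{-1/4}(j_i-j_{i-1})^{-1/2}.
$$
For $x\ge1/4$ we have
$$
\sum_{0<i<j}i^{x-1}(j-i)^{-1/2}\le Cj^{x-1/2}/\sqrt x .
$$
For $x\le2$ this follows by splitting the sum at $j/2$. For $x>2$ it follows from $(i/j)^{x-1}\le e^{-(x-1)(j-i)/j}$. Induction with $x=r/4$ gives
$$
G_r(j)\le C^rj^{r/4-1}/\sqrt{(r-1)!}.
$$

By (8) and $2s_0\le1/4$, the sets of size $r\ge1$ contribute to $\int D_s^2\,dQ$ at most
$$
e\sqrt K\,(Cnt^{\alpha+2\tau})^r(K+1)^{(r+1)/4}G_{r+1}(K+1)\le\frac{(C\Delta)^r}{\sqrt{r!}}.
$$
The last inequality of the lemma is the Cauchy–Schwarz inequality with weights $2^{-r}$. ∎

**Lemma 4** *For $\epsilon\ge0$, $\|Q_\epsilon-Q_0\|\le C\epsilon(1+\Delta)$.*

*Proof.* We use the following theorem of Liskevich & Perelmuter (1995). Let $e^{-s\mathcal A}$ be a self-adjoint Markov semigroup on $L^2(Q)$ and let $1<p\le2$. Then $\zeta\mapsto e^{-\zeta\mathcal A}$ is analytic and contractive on $L^p(Q)$ in the sector $|\arg\zeta|<\arcsin(2\sqrt{p-1}/p)$.

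Let $E_j$ denote integration of coordinate $j$ against $p_{v_j}$, and put
$$
\mathcal A=\sum_{j\le K}|\log w(v_j)|\,(\mathrm{Id}-E_j).
$$
The semigroup $e^{-s\mathcal A}$ resamples the coordinates independently, so it is self-adjoint and Markov. By (9),
$$
D_s=e^{-(s+s_0)\mathcal A}D_{-s_0}.
$$

By Lemma 3, $\int D_{-s_0}^2\,dQ\le e^\Xi$ for some $\Xi$ with $1\le\Xi\le C(1+\Delta^2)$. Take $p=1+1/\Xi$. Since $D_{-s_0}$ is a probability density, Jensen's inequality gives
$$
\int D_{-s_0}^p\,dQ\le\Big(\int D_{-s_0}^2\,dQ\Big)^{p-1}\le e .
$$
For $s\ge0$, the sector contains the open disc with centre $s+s_0$ and radius $s_0/\sqrt\Xi$. Cauchy's estimate now yields
$$
\|\partial_sD_s\|_{L^1(Q)}\le\|\partial_sD_s\|_{L^p(Q)}\le e\sqrt\Xi/s_0 .
$$
Integrate over $s\in[0,\epsilon]$. ∎

### A.2 Proof of Theorem 1

(a) It suffices to show that the laws of $\mathcal T_k$ under $P$ and $P_{\epsilon_n}$ differ in norm by at most $Ca+o(1)$. For small $a$, the two error probabilities of any test then sum to at least $1/2$, and the claim follows.

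If $N\le\Delta^2$, Lemma 1 gives $\|P^n-P_{\epsilon_n}^n\|\le C\epsilon_n\sqrt N\le Ca$.

If $\Delta^2<N$, then $k^2t^{\alpha-1+3\tau}<1$, so (6) holds. Take $b=3t$ and consider the following enlarged data:

1. the $(K+1)$th smallest value $z$ of $V$, and its mark;
2. the marks attached to $V_{(1)},\dots,V_{(K)}$, in this order;
3. the $n-K-1$ pairs $(U_i,V_i)$ with $V_i>z$.

With probability tending to one, $z\in[t,3t]$ and at least $k$ of the $U_i$ are below $3t$. The enlarged data then determine $\mathcal T_k$ up to a uniformly random labelling of the observations.

The law of $z$ does not depend on $\epsilon$. Given $z$, the three groups are independent, and the first has the same law under $P$ and $P_\epsilon$. For the second, Lemmas 2 and 4 bound the distance by $C\epsilon(1+\Delta)+o(1)$. For the third, Lemma 1 and (5) bound it by $C\epsilon(nt^{2\kappa-1})^{1/2}\le C\epsilon\sqrt\Delta$. At $\epsilon=\epsilon_n$ the total is at most $Ca+o(1)$.

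(b) Pass to a subsequence along which $N$ or $\Delta$ is bounded.

Suppose first that $N$ is bounded. The censored pairs $(\min(U_i,3t),\min(V_i,3t))$ determine $\mathcal T_k$ with probability tending to one. Since the margins are uniform, the laws of one such pair under $P$ and $P'$ differ by $O(t^\kappa)$. The two censored samples can therefore be coupled so as to coincide with probability at least $(1-Ct^\kappa)^n\ge c$. This rules out consistency under both laws.

Suppose now that $\Delta=k^{3/2}t^{\alpha-1+2\tau}$ is bounded, so that (6) holds. Use the enlarged data, but keep only the marks in the third group.

Given $z$, the laws of the first group under $P$ and $P'$ differ by $O(t^{\kappa-1})$. A mark in the third group has density at least $1/2$ on $(0,3t]$ under both laws, and the two densities differ by $O(t^{\kappa-1})$. The squared Hellinger distance for that group is thus $O(nt^{2\kappa-1})$, which tends to zero by (5).

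For the second group, the measure $Q$ is the same for $P$ and $P'$. The value of $\Delta$ for $P'$ is $\Delta t^{2(\tau'-\tau)}\to0$. By Lemmas 2 and 3, the law of this group under $P'$ is within $o(1)$ of $Q$. Under $P$ it is within $o(1)$ of a law whose density is bounded in $L^2(Q)$.

By the Cauchy–Schwarz inequality, events whose probability tends to zero under $P'$ also have probability tending to zero under $P$. An estimator that converges to $\tau'$ under $P'$ therefore converges to $\tau'$ under $P$ along the subsequence. ∎

### A.3 Proof of Proposition 1

Consider the squared Hellinger distance between the two laws of one censored pair. The open square contributes at most
$$
C\int_{(0,3t]^2}(u+v)^{2\kappa-\alpha-2}\,du\,dv=O(t^{\alpha+2\tau}).
$$
The two edges contribute $O(t^{2\kappa-1})$ and the corner $O(t^{2\kappa})$. If $nt^{\alpha+2\tau}$ is bounded along a subsequence, the Hellinger affinity of the two censored samples stays away from zero along it. Hence no test separates them consistently. ∎

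### A.4 Proof of Theorem 2

In both parts, $\log^2k\le\ell\le k_0$ and $\log k\le L\le k^{2/3}$. Note also that $N\le m\le k$.

*Step 1: the reference sample.* Let $x_j$ and $y_j$ be the $j$th smallest values of $U$ and $V$ in part 0, with $x_0=y_0=0$. Thus $A_i=j$ exactly when $x_j\le U_i<x_{j+1}$. Binomial tail bounds and a union bound show that, with probability tending to one,
$$
|n'(x_j-x_i)-(j-i)|\le C\big(\sqrt{(j-i)\log k}+\log k\big),\qquad0\le i<j\le5k_0, \tag{10}
$$
and likewise for the $y_j$. Here $C$ is absolute. We work on this event.

Let $\delta(u)$ be the value that $B_i-A_i$ takes at $U_i=V_i=u$. For $u\in[x_{k_0},x_{4k_0})$, (10) gives $|\delta(u)|\le C\sqrt{k\log k}$. It also shows that $\delta(u)$ varies by at most $C_0\sqrt{\ell\log k}$ within a block, for an absolute constant $C_0$. The standard maximal inequality for the uniform empirical process on $(0,t]$ gives, in addition, $\sup|\delta(u)|=O_{\mathbb P}(\sqrt k)$.

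Let $L'\in\{L,2L\}$ and $|\delta|\le\sqrt k\log k+5L$. Given part 0, the expected number of off-diagonal observations counted by $W_r(J,\delta,L')$ is
$$
n'\sum_{j\in J}\int_{x_j}^{x_{j+1}}\int_{y_{j+\delta-L'}}^{y_{j+\delta+L'+1}}f(u,v)\,dv\,du .
$$
By (10), the inner interval has length $\{2L'+1+O(\sqrt{L\log k})\}/n'$. On it,
$$
|v-u|/t\le C(\sqrt k\log k+L)/k\le C\sqrt{(\log k)/L},
$$
because $L\le k^{2/3}$. By Condition $\mathcal S$(i), the expectation equals
$$
(2L'+1)\phi_J+O\big(\ell mk^{-2}\sqrt{L\log k}\big), \tag{11}
$$
where
$$
\phi_J=\sum_{j\in J}\int_{x_j}^{x_{j+1}}f(u,u)\,du\le C\ell m/k^2
$$
does not depend on $\delta$.

*Step 2: locating the diagonal.* We claim that, with probability tending to one,
$$
|\delta(u)-\hat\delta_J|\le2L\quad\text{for all blocks }J\text{ and all }u\in\textstyle\bigcup_{j\in J}[x_j,x_{j+1}). \tag{12}
$$
In part (a) this follows from $L/\sqrt k\to\infty$.

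In part (b), put $\psi=\ell Lm/k^2$ and $\sigma=\ell N/k$. Since $\ell m\le k^2$, the error in (11) is $O(\sqrt{\psi\log k})$. Apply Bernstein's inequality and a union bound over the at most $k^2$ pairs $(J,\delta)$. With probability tending to one, the off-diagonal part of every $W_1(J,\delta,L)$ lies within $C(\sqrt{\psi\log k}+\log k)$ of $(2L+1)\phi_J$.

Since $\sigma\ge\frac12C_1\log^3k$, every block also contains at least $c\sigma$ diagonal observations of part 1, with probability tending to one. Moreover,
$$
\frac{\psi\log k}{\sigma^2}=\frac{L\sqrt k\log k}{\ell\Delta}\le\frac C\Delta\sqrt{\frac{k\log^3k}\ell}\le\frac C{\sqrt{C_1}} .
$$
A window centred at any value of $\delta(u)$ in the block contains all its diagonal observations. For large $C_1$, such a window therefore has a higher count than any window without diagonal observations. Hence $\hat\delta_J$ is within $L$ of some value of $\delta(u)$ in the block, and (12) follows.

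*Step 3: counting.* Condition on parts 0 and 1, and assume (12). In each block, the first strip in $T_1(j)$ contains all diagonal observations and the second contains none. The terms $\phi_J$ in (11) cancel. Thus $T_1(j)$ is a sum of $n'$ independent variables with values in $\{-1,0,1\}$. Its variance is $O(N+mL/k)$ and its mean is
$$
n'\int_{x_j}^{x_{2j}}g(u)\,du+O\big(mk^{-1}\sqrt{L\log k}\big).
$$

If $m\log k\le k$, the last term is $O(\sqrt{mL/k})$. Otherwise $t\ge(\log k)^{-1/(\alpha-1)}$, and its ratio to $N$ is $O(\sqrt{L\log k}/(kt^\tau))=o(k^{-1/2})$.

Now $x_j=(j/n')(1+O_{\mathbb P}(k^{-1/2}))$ for $j\in\{k_0,2k_0,4k_0\}$, and the same holds for $y_j$. Also $mL/(kN^2)=L/(\Delta\sqrt k)$. Condition $\mathcal S$(ii) gives
$$
T_1(j)=n'C_g\frac{2^\kappa-1}\kappa\Big(\frac j{n'}\Big)^\kappa\{1+O_{\mathbb P}(r_n)\},\qquad r_n=t^\beta+N^{-1/2}+\Big(\frac L{\Delta\sqrt k}\Big)^{1/2}.
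$$

Given part 0, $T_0(j)$ is binomial, with mean between $n'q(\min(x_j,y_j))$ and $n'q(\max(x_j,y_j))$. Hence
$$
T_0(j)=n'C_q(j/n')^\alpha\{1+O_{\mathbb P}(t^\beta+m^{-1/2})\}.
$$
Taking ratios, we obtain
$$
\log_2\{T_0(2k_0)/T_0(k_0)\}-\alpha=O_{\mathbb P}(r_n),\qquad\hat\tau-\tau=O_{\mathbb P}(r_n), \tag{13}
$$
and the same for $\hat\tau_0$. In part (a), $r_n\to0$. In part (b), $L/\sqrt k\asymp\mathcal I^{-1/2}\log^2k$ and $\Delta\ge\sqrt{\mathcal I}$, which gives the stated bound. All constants have the required uniformity. ∎

### A.5 Proof of Theorem 3

We first show that, with unknown margins, nothing is lost by using only ranks. The use of Ramsey's theorem for such a reduction follows Moran *et al.* (1985).

**Lemma 5** *Let $\varphi$ be a $[0,1]$-valued measurable function of $n$ pairs, and let $\xi>0$. There are random continuous margins and a $[0,1]$-valued function $\varphi^*$ of the ranks such that $|\mathbb E\varphi-\mathbb E\varphi^*|\le\xi$ for every $P$. Here $\mathbb E\varphi$ includes averaging over the margins.*

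*Proof.* Fix $\xi'>0$. Let $\chi$ be the random increasing bijection of $(0,1)$ that adds a uniform variable on $[-T,T]$ on the logit scale. For large $T$, the law of $\chi(y)$ is within $\xi'$ of that of $\chi(1/2)$ in total variation, for all $y\in[\xi',1-\xi']$.

Take two $n$-element sets of integers and a configuration of ranks. Form the sample that has these ranks, these sets as its integer parts, and independent copies of $\chi(1/2)$ as its fractional parts. Round the expectation of $\varphi$ at this sample down to a multiple of $\xi'$. Listing these values over all configurations defines a finite colouring of the pairs of sets.

By the product Ramsey theorem (Graham *et al.*, 1990, Section 5.1), for every $l$ there are integers $a_1<\dots<a_l$ and $b_1<\dots<b_l$ such that all pairs of $n$-element subsets of these two sets have the same colour. This colour defines $\varphi^*$.

If $l(1-U)=i-1+y$ with $0<y<1$, put $X=a_i+\chi_i(y)$. Define $Y$ in the same way from $V$ and the $b_i$, using $2l$ independent copies of $\chi$ in all. Given these copies, the margins are continuous and the law of $(U,V)$ is unchanged.

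Outside an event of probability $O(n^2/l+n\xi')$, the $n$ values of each component fall in distinct cells and all the $y$ lie in $[\xi',1-\xi']$. Hence $|\mathbb E\varphi-\mathbb E\varphi^*|=O(n^2/l+n\xi')$, which can be made smaller than $\xi$. ∎

Take $k=\lceil n^{1-e_1/\beta}\rceil$. Since $\Delta^2=n^3t^{2\alpha+4\tau+1}$, this choice gives
$$
\mathcal I\asymp t^{-2\beta}\asymp n^{2e_1}.
$$

(a) If $(\alpha,\tau)$ were available for tuning, Theorem 2(b) would give the result.

Choose $\zeta>0$ with $\zeta(\alpha+2\tau)\le1/2$ on $\Theta$. On one half of the sample, apply $\hat\tau_0$ with $\lceil n^{1-\zeta}\rceil$ in place of $k$ and with the largest permitted $L$. By (13), this gives estimators of $\alpha$ and $\tau$ with errors $O_{\mathbb P}(n^{-c})$, uniformly over $\mathcal F$.

Use them to choose $k$ and $\ell$ for the other half. With probability tending to one, $k$ is within a factor 2 of its target, and $\ell$ is within a factor 2 of the value prescribed for that $k$. Theorem 2(b), applied conditionally on the first half, gives (a).

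(b) Take $t_0=t_1$ and $I=(t_1,1]$. Let $P^\square$ be the measure on $(0,t_1]^2$ with $f(u,v)=(u+v)^{\alpha-2}$ and $g(u)=u^{\kappa-1}$. For small $t_1\le1/4$, its marginal densities are at most $1/2$. Let $\pi$ be Lebesgue measure on $(0,t_1]$ minus the common marginal of $P^\square$, and let $\bar\pi$ be its mass. Then
$$
P=P^\square+\pi\otimes\omega+\omega\otimes\pi+(1-t_1-\bar\pi)\,\omega\otimes\omega
$$
has uniform margins and satisfies Condition $\mathcal S$ and the conventions preceding (4).

On $(0,t_1]^2$, the law $P_\epsilon$ has the same $f$, and its diagonal density is
$$
t^{-\epsilon}u^{\kappa+\epsilon-1}\min(1,t/u)^\epsilon .
$$
For $\epsilon=\epsilon_n\le Cat^\beta$ we have $t^{-\epsilon}\to1$ and
$$
1-\min(1,t/u)^\epsilon\le\epsilon\log^+(u/t)\le(Ca/\beta)\,u^\beta .
$$
Also $q(u)=C_qu^\alpha+O(u^\kappa)$, uniformly in $\epsilon$. So for small $a$, $P_{\epsilon_n}$ belongs to $\mathcal F$ whatever the margins, and $cn^{-e_1}\le\epsilon_n\le n^{-e_1}$.

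Here $\mu$ is carried by the diagonal, so the proof of Theorem 1(a) applies with $b=t_0$. Under both $P$ and $P_{\epsilon_n}$, given $V$ and the event $U>t_0$, the variable $U$ has law $\omega$. Replacing each mark $*$ by an independent draw from $\omega$ therefore generates all the ranks of the sample from the enlarged data.

Hence the laws of the full rank vectors differ in norm by at most $Ca+o(1)$. Lemma 5, with $\varphi=\mathbf 1\{\tilde\tau\ge\tau+\epsilon_n/2\}$ and $\xi=1/n$, extends the testing bound to arbitrary estimators. This proves (b).

(c) Take $k=\lceil n^{1-e_0/\beta}\rceil$, so that $N\asymp t^{-2\beta}\asymp n^{2e_0}$. For the lower bound, use the same $P$ and $P_\epsilon$ with $\epsilon=aN^{-1/2}$, together with Lemma 1.

For the upper bound, replace $T_1$ and $T_0$ by the numbers of observations with $U_i=V_i\le s$ and with $\max(U_i,V_i)\le s$, for $s=t$ and $s=2t$. By Condition $\mathcal S$(ii) and Chebyshev's inequality, the resulting estimators of $\alpha$ and $\tau$ have error $O_{\mathbb P}(t^\beta+N^{-1/2})$. The threshold is chosen by a pilot step as in (a). ∎

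Corollary 1 follows by comparing $e_0$ and $e_1$.
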